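# The Price of Protecting Many Objectives in Safe Lexicographic Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A safe multi-objective learner must keep each of $m$ objectives close to a baseline while optimizing them in order of priority. Known regret bounds charge for this a term that is polynomial in the dimension $d$ and logarithmic in $m$, which suggests that protecting another objective is almost free. We show that it is not. Suppose the baseline lies in the relative interior of a convex arm set and trails the optimum by at least $\Delta>0$, and let $k=\min\{m,d,\Delta^{-2}\}$. As the tolerance $\alpha$ tends to zero, the diverging part of the top objective's minimax regret is **(i)** $\widetilde\Theta(k^2/\alpha^2)$ under *stage-wise constraints* and **(ii)** $\widetilde\Theta((k/\alpha)^{2/3})$ under *cumulative constraints*. The stage-wise characterization extends to unequal tolerances and to baselines on a face of any codimension. Our algorithms enlarge a certified safe region through random subspaces of doubling dimension. Our lower bounds use objectives that the learner already knows to obstruct the learning of one that it does not.

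## 1 Introduction

In a stochastic linear bandit, a learner repeatedly chooses a vector and observes a noisy linear reward. After $T$ rounds in dimension $d$, the best possible regret is of order $d\sqrt T$, up to logarithms [Abbasi-Yadkori *et al.*, 2011; Lattimore and Szepesvári, 2020]. Conservative bandits also require the learner to retain a $(1-\alpha)$ fraction of a baseline's reward, either cumulatively [Wu *et al.*, 2016; Kazerouni *et al.*, 2017] or in every round [Khezeli and Bitar, 2020; Moradipari *et al.*, 2020].

Deployed systems usually track many quantities of unequal importance. Xue *et al.* [2026a] model this by ranking $m$ objectives lexicographically and imposing the baseline constraint on all of them. In their bounds for the top objective, $m$ appears only inside logarithms.¹

However, those bounds pay for exploring all $d$ directions cautiously, and this payment may hide the effect of the objectives. ***What does the top objective really pay for each additional objective that must be protected?***

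We answer this question for a fixed convex arm set. Let $s$ be the reward that each objective may lose per round, and let $q$ be the codimension of the face containing the baseline. Our contributions are as follows:

- Under stage-wise constraints, LexGrow-S has safety cost $\widetilde O((k+q)^2/s^2)$, plus a term that stays bounded as $s\to0$ when $\Delta>0$. A protected objective costs as much as a constraint of the arm set that is tight at the baseline.
- Under cumulative constraints, LexGrow-C reduces the cost of the objectives to $\widetilde O((k/s)^{2/3})$.
- We prove lower bounds for the top objective. Up to logarithms, they match the stage-wise bound in all problem parameters. They match the cumulative bound when $q\ne1$ and the face contains a ball of constant radius around the baseline.
- All results allow a separate tolerance for each objective. They determine how quickly the tolerances must grow for further objectives to be free.

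The table gives the number of rounds spent on safety, without logarithms and for a ball of constant radius. Every baseline qualifies with $q=d$. The earlier results also allow time-varying baselines, which ours do not.

| | Stage-wise | Cumulative |
|---|---|---|
| Moradipari *et al.* [2020]; Kazerouni *et al.* [2017] ($m=1$) | $\frac{d^2}{s^2(s+\Delta)^2}$ | $\frac{d^2}{s(s+\Delta)}$ |
| Xue *et al.* [2026a], Theorems 2 and 1 | $\frac{d^4}{s^2}+\frac{d^3}{s^2(s+\Delta)^2}$ | $\frac{d^2}{s(s+\Delta)}$ |
| This paper | $\frac{(k+q)^2}{s^2}+\frac{d^2}{(s+\Delta)^2}$ | $(\frac ks)^{2/3}+\frac{q^2}{s(s+\Delta)}+\frac{d^2}{(s+\Delta)^2}$ |

¹ Appendix A discusses related work and the origins of the techniques we use.

## 2 Problem Setting

We first describe the model and its constraints, then the assumptions, and finally the quantities that appear in our bounds.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|u\|_V^2=u^\top Vu$, and $[n]=\{1,\dots,n\}$. The orthogonal projection onto a subspace $H$ is $\Pi_H$.

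**Model.** The arm set $\mathcal X\subset\mathbb R^d$ is compact and convex. Playing $x_t$ reveals, for each $i\in[m]$, a reward $y_t^i$ with mean $\mu^i(x_t)=\langle\theta^i,x_t\rangle$. The arm $x^*$ maximizes $(\mu^1,\dots,\mu^m)$ in lexicographic order, and
$$R^i(T)=\sum_{t=1}^T\big(\mu^i(x^*)-\mu^i(x_t)\big).$$

The learner knows a baseline $x_b\in\mathcal X$, its rewards $\mu^i(x_b)>0$, and tolerances $\alpha^i\in(0,1)$. The *slack* of objective $i$ is $\beta^i=\alpha^i\mu^i(x_b)$. We write $s_1\le\dots\le s_m$ for the slacks in increasing order. We work with displacements from the baseline:
$$K=\mathcal X-x_b,\qquad u_t=x_t-x_b,\qquad u^*=x^*-x_b.$$

**Definition 1** (Cumulative Constraint). *For all $t\in[T]$ and $i\in[m]$, the surplus $\sum_{j\le t}(\beta^i+\langle\theta^i,u_j\rangle)$ is nonnegative.*

**Definition 2** (Stage-Wise Constraint). *For all $t\in[T]$ and $i\in[m]$, $\beta^i+\langle\theta^i,u_t\rangle\ge0$.*

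We use the assumptions of Xue *et al.* [2026a], with unit normalization.

**Assumption 1.** *Given the past and $x_t$, each $y_t^i-\mu^i(x_t)$ is 1-sub-Gaussian.*

**Assumption 2.** *All $\theta^i$ and all arms have norm at most 1.*

**Assumption 3.** *For a known $\Delta\ge0$, every gap $\Delta^i=\langle\theta^i,u^*\rangle$ is at least $\Delta$.*

**Assumption 4.** *For a known $w>0$, all $i\ge2$ and all $x\in\mathcal X$,*
$$\mu^i(x)-\mu^i(x^*)\le w\max_{j<i}\{\mu^j(x^*)-\mu^j(x)\}.$$

The next definition records how freely the learner can move around the baseline.

**Definition 3** (Room). *Let $0\le q\le d$ and $0<r\le1$. The baseline has $(q,r)$-room if some subspace $H$ of codimension at most $q$ in $\operatorname{span}K$ satisfies $\mathcal B:=\{u\in H:\|u\|\le r\}\subseteq K$.*

We write $H^\perp$ for the orthogonal complement of $H$ within $\operatorname{span}K$. Room is not an extra assumption, since every baseline has $(d,1)$-room. A baseline in the relative interior of a face of codimension $q$ has $(q,r)$-room for some $r$.

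Finally, set $W^i=1+w+\dots+w^{i-1}$, $\iota=\lceil\log(8mdT/\delta)\rceil$, and
$$k=\min\{m,d,\lfloor\Delta^{-2}\rfloor\},\qquad P=\max_{n\in[k]}\frac{n}{s_1+\Delta\sqrt n\,s_n},\qquad Q=\frac{d}{s_1+r\Delta}.$$
Here $0^{-2}=\infty$. Since $\Delta\le1$, we have $P\ge1/(2s_1)$. If all slacks equal $s$, then $k/(2s)\le P\le k/s$.

## 3 Algorithms

Both algorithms first certify a set $\mathcal S\subseteq K$ that contains $u^*$ and whose points all satisfy the stage-wise constraint. They then perform lexicographic elimination on $\mathcal S$. All procedures are cut off at round $T$.

### 3.1 Random Subspaces for Stage-Wise Safety

A direction that improves every objective provides extra slack, which makes later exploration cheaper. Such a direction already exists in a random subspace whose dimension is about the number of objectives. LexGrow-S therefore starts in a small subspace and uses the slack gained there to explore one twice as large.

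**Estimation.** To *query* $u$ is to play $x_b+u$ and record the rewards. A *regression* on a $p$-dimensional subspace $E$ uses only its own queries and maintains
$$V=4I_E+\sum uu^\top,\qquad \hat\theta^i=V^{-1}\sum u\,(y^i-\mu^i(x_b)).$$
Its width and lower confidence bounds are
$$\omega(u)=4\sqrt{p\iota}\,\|u\|_{V^{-1}},\qquad \ell^i(u)=\langle\hat\theta^i,u\rangle-\omega(u).$$
For $L\ge1$, the true and certified margins are
$$g_L(u)=\min_i\{L\beta^i+\langle\theta^i,u\rangle\},\qquad \underline g_L(u)=\min_i\{L\beta^i+\ell^i(u)\}.$$
Stage-wise safety of $u$ means $g_1(u)\ge0$. Larger values of $L$ are used in Section 3.2.

> **Algorithm 1** EXPAND$(U,L,a,\gamma)$
> 1. Start a regression on $\operatorname{span}U$.
> 2. While some $u\in\{a\}\cup\{u\in U:\underline g_L(u)\ge0\}$ has $\omega(u)>\gamma/4$, query it.
> 3. Return the regression.

**Main Loop.** Draw independent standard Gaussian vectors $\zeta_1,\zeta_2,\dots$ in $H$. Let $\bar n$ be the first power of two exceeding $d$. Define the nested subspaces
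$$E_n=H^\perp+\operatorname{span}\{\zeta_1,\dots,\zeta_{128\iota n}\}\quad(n\le d),\qquad E_{\bar n}=\operatorname{span}K.$$

> **Algorithm 2** GROW$(U,L)$
> 1. Set $a=0$, $M=\max\{P/L,Q\}$ and $\gamma_n=\max\{s_1,n/(24M)\}$.
> 2. For $n=1,2,4,\dots,\bar n$, run EXPAND$(U\cap E_n,L,a,\gamma_n)$, and then replace $a$ by a maximizer of $\underline g_L$ on $U\cap E_n$.
> 3. Return the last regression and $\bar\gamma=\gamma_{\bar n}$.

LexGrow-S runs GROW$(K,1)$ and sets $\mathcal S=\{u\in K:\underline g_1(u)\ge0\}$.

**Lexicographic Elimination.** The remaining rounds use a phased form of the filter of Xue *et al.* [2026a]. Phase $j\ge1$ starts a regression on $\operatorname{span}K$ and queries one point of $\mathcal S$. It then queries points of $\mathcal S$ with width above $2^{-j}$ until none remains. Finally, for $i=1,\dots,m$ in turn, it sets
$$\mathcal S\leftarrow\Big\{u\in\mathcal S:\ \max_{u'\in\mathcal S}\langle\hat\theta^i,u'-u\rangle\le(4W^i-2)2^{-j}\Big\}.$$

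**Theorem 1.** *Let Assumptions 1–4 hold and let the baseline have $(q,r)$-room. With probability at least $1-\delta$, LexGrow-S satisfies the stage-wise constraint and, for all $i\in[m]$,*
$$R^i(T)=O\big(\iota W^id\sqrt T+\iota^5(\Delta^i+\beta^i)N_S\big),\qquad N_S=\Big(P+\frac q{s_1}\Big)^2+Q^2.$$

**Remark 1.** For equal slacks, $N_S\asymp(k+q)^2/s^2+d^2/(s+r\Delta)^2$. Even the choice $(q,r)=(d,1)$, which is always available, gives $O(d^2/s^2)$ and improves both earlier stage-wise entries in the table. The leading term also improves on the $d^{3/2}\sqrt T$ term of Xue *et al.* [2026a].

For unequal slacks and $\Delta>0$, we have $P\le C/s_1$ exactly when $s_n\ge(n-C)s_1/(C\Delta\sqrt n)$ for all $n\le k$. Thus $P$ keeps its single-objective order precisely when the $n$-th smallest slack grows at least like $\sqrt n\,s_1/\Delta$.

### 3.2 Mirrored Queries for Cumulative Safety

A query $u\in\mathcal B$ is *mirrored* if it is followed by a play of $-u$ whose reward is discarded. The two displacements cancel, so the same surplus can be used repeatedly.

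> **Algorithm 3** LexGrow-C
>
> *If $q=0$:*
> 1. Play the baseline for $L=\lceil P^{2/3}\rceil$ rounds.
> 2. Run GROW$(\mathcal B,L)$ with every query mirrored. Let $a$ maximize $\underline g_1$ on $\mathcal B$.
> 3. Run EXPAND$(K,1,a,\bar\gamma/2)$.
>
> *If $q\ge1$, with $\eta=(s_1+r\Delta)/32$:*
> 1. Play the baseline for $\lceil(2+64q^2\iota^2/\eta)/s_1\rceil$ rounds.
> 2. Start a regression on $H$. Make mirrored queries at points of $\mathcal B$ with $\omega>\eta$ until none remains.
> 3. Start a second regression $(\tilde\ell,\tilde\omega)$ on $H^\perp$. Choose $a\in\mathcal B$ and $\tilde a\in K\cap H^\perp$ such that $\ell^i(a)+2\omega(a)+\tilde\ell^i(\tilde a)+2\tilde\omega(\tilde a)\ge r\Delta/4$ for all $i$. If $\tilde\omega(\tilde a)>\eta$, query $\tilde a$, play $a$ without recording, and choose again. If no such pair exists, play the baseline from then on.
> 4. Run EXPAND$(K,1,(a+\tilde a)/2,2\eta)$.
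>
> *In both cases,* run lexicographic elimination on $\mathcal S=\{u\in K:\underline g_1(u)\ge0\}$.

**Theorem 2.** *Under the hypotheses of Theorem 1, with probability at least $1-\delta$, LexGrow-C satisfies the cumulative constraint and, for all $i\in[m]$,*
$$R^i(T)=O\big(\iota W^id\sqrt T+\iota^5(\Delta^i+\beta^i)N_C\big),\qquad N_C=P^{2/3}+\frac{q^2}{s_1(s_1+r\Delta)}+Q^2.$$

**Remark 2.** For every slack profile, the cost $P^{2/3}$ of the objectives is the cube root of their stage-wise cost. When $q\ge1$, the other terms absorb it, because $P^{2/3}\le(d/s_1)^{2/3}\le1/s_1+d^2$. The choice $(q,r)=(d,1)$ recovers the known order $d^2/(s_1(s_1+\Delta))$.

## 4 Lower Bounds

In this section, we show that the dependence on the number of objectives is unavoidable. Fix $m\ge2$, $d\ge3$, $0\le q\le d$, $w\ge2$, and sorted slacks, with
$$r\le\tfrac1{120},\qquad\Delta\le\tfrac1{16},\qquad s_1\le\tfrac1{640},\qquad s_m\le\tfrac18.$$
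Let $\mathcal I$ be the class of instances with these parameters that satisfy Assumptions 1–4, have $(q,r)$-room, and have $\mathcal N(0,I_m)$ noise. The class does not fix which objective receives which slack. Put $J=\lceil\log_w(\sqrt d/s_1)\rceil$.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Suppose an algorithm meets its safety constraint with probability at least $1-\delta\ge35/36$ on every instance of $\mathcal I$. Then on some instance of $\mathcal I$, with probability at least $1/4$,*
$$R^1(T)\ge c\min\{T,\ d\sqrt T+N\},$$
*where*
$$N=\begin{cases}\Big(\dfrac PJ+\dfrac q{s_1}\Big)^2+Q^2&\text{for the stage-wise constraint,}\\[3mm]\Big(\dfrac PJ\Big)^{2/3}+\dfrac{\max\{q-1,0\}^2}{s_1(s_1+\Delta)}+\dfrac{d^2}{(s_1+\Delta)^2}&\text{for the cumulative constraint.}\end{cases}$$

**Remark 3.** The stage-wise minimax regret of the top objective is therefore $\widetilde\Theta(\min\{T,d\sqrt T+N_S\})$. The cumulative analogue holds with $N_C$ when $r$ is constant and $q\ne1$.

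In the instances that force the dependence on $m$, the learner knows every objective except the second. Without the constraints, it would have no regret on the top objective. The known objectives confine it to a narrow cone, inside which the unknown one is hard to learn. These instances have a constant feature, as in any model with an intercept, so the learner cannot gain by simply rescaling $x_b$.

## 5 Conclusion and Future Work

We determined what the top objective pays when other objectives must be protected. At small tolerances, the price depends on the number of objectives and on the face containing the baseline, and the dimension only caps these numbers. The dependence on the number of objectives is quadratic for stage-wise constraints and has exponent $2/3$ for cumulative constraints.

Several questions remain. First, our cumulative bounds do not match for $q=1$ or small $r$, and we do not claim that $W^i$ is optimal for $i\ge2$. Second, our procedures maximize a norm over a convex set, and we give no polynomial-time implementation. Finally, our analysis does not cover arm sets or baselines that change over time.

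## A Related Work

### A.1 Linear Bandits and Random Subspaces

Our confidence sets are those of Abbasi-Yadkori *et al.* [2011]. Lemma 6 is a stopped version of the coordinatewise argument behind the $d\sqrt T$ lower bound [Lattimore and Szepesvári, 2020, Chapter 24].

Wang *et al.* [2016] used the fact that a random subspace reproduces the values of a function with few relevant directions. Arriaga and Vempala [2006] showed that random projections preserve margins. Lemma 3 combines these two ideas. Papenmeier *et al.* [2022] used nested subspaces of growing dimension in unconstrained optimization.

### A.2 Safety-Constrained Bandits

Saving surplus by playing the baseline goes back to Wu *et al.* [2016]. Kazerouni *et al.* [2017] and Du *et al.* [2021] treat linear rewards, and our accounting for $q\ge1$ adapts the optimism argument of the former. Mirroring is classical antithetic sampling.

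For stage-wise constraints, Khezeli and Bitar [2020] and Moradipari *et al.* [2020] perturb the baseline by a fixed amount in all directions. Amani *et al.* [2019] explore first and optimize afterwards, as we do. Pacchiano *et al.* [2024] allow a constraint to bind at the optimum, which Assumption 3 excludes. Lin and Moothedath [2026] study many conservative tasks, each with its own action.

EXPAND is a linear form of the safe uncertainty sampling of Sui *et al.* [2015]. Kirschner *et al.* [2019] run that method on lines. Our analysis adds that the margin available in each subspace pays for exploring the next, at the optimal total cost.

### A.3 Multi-Objective Bandits

Lexicographic bandits were studied by Hüyük and Tekin [2021] and, under Assumption 4, by Xue *et al.* [2024]. The closest work is Xue *et al.* [2026a], from which we take the model and the filtering argument of Lemma 5. Xue *et al.* [2026b] ask how the number of objectives affects best-arm identification without safety constraints. We know of no earlier lower bound in which the cost of a baseline constraint grows polynomially with the number of objectives.

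## B Proof of Theorem 1

We bound the certification rounds and the elimination rounds separately. Both bounds use the following lemma.

**Lemma 1.** *With probability at least $1-\delta/2$, every regression satisfies*
$$\ell^i(u)\le\langle\theta^i,u\rangle\le\ell^i(u)+2\omega(u)\tag{1}$$
*at all times, for all $i$ and all $u$ in its subspace. In dimension $p$, the widths of its queries, each measured just before the query, satisfy*
$$\sum\omega(u)^2\le32p^2\iota^2.\tag{2}$$

**Proof.** Queries have norm at most 2, so $\log\det(V/4)\le p\log(1+T)\le p\iota$. Theorem 2 of Abbasi-Yadkori *et al.* [2011] gives, with probability at least $1-e^{-\iota}$ and at all times,
$$\|\hat\theta^i-\Pi_E\theta^i\|_V\le\sqrt{2\iota+\log\det(V/4)}+2\le4\sqrt{p\iota}.$$
The case $p=0$ is trivial. Either algorithm starts at most $T+d+2\le4dT$ regressions, so a union bound proves (1). Lemma 11 of the same paper gives $\sum\|u\|_{V^{-1}}^2\le2\log\det(V/4)$, which proves (2). □

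From now on, assume (1).

**Bounding the Certification Rounds.** We first analyze one call of EXPAND.

**Lemma 2.** *Let $U$ be convex with $\dim\operatorname{span}U\le p$, and let $a\in U$ satisfy $g_L(a)\ge\gamma>0$. Then EXPAND$(U,L,a,\gamma)$ makes at most $512p^2\iota^2/\gamma^2$ queries, each with $g_L\ge0$. On return, every $u\in U$ with $g_L(u)\ge\gamma$ satisfies $\ell^i(u)\ge\langle\theta^i,u\rangle-\gamma/2$ for all $i$.*

**Proof.** The count follows from (2). Each query is either $a$ or a point with $g_L\ge\underline g_L\ge0$.

On return, $\omega(a)\le\gamma/4$. Suppose that $g_L(u)\ge\gamma$ and $\omega(u)>\gamma/4$. By continuity, some $u'$ on the segment from $a$ to $u$ has $\gamma/4<\omega(u')\le\gamma/2$. Concavity gives $g_L(u')\ge\gamma$, so $\underline g_L(u')\ge0$ by (1). Then the loop would not have ended. Hence $\omega(u)\le\gamma/4$, and (1) completes the proof. □

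The next lemma is the main step. It shows that the available margin grows at least linearly with $n$.

**Lemma 3.** *Fix $L\ge1$ and let $M=\max\{P/L,Q\}$. With probability at least $1-\delta/2$, for every $n\in[d]$ there is $u^{(n)}\in K\cap E_n$ with*
$$\|u^{(n)}\|\le r\qquad\text{and}\qquad g_L(u^{(n)})\ge\frac n{6M}.$$

**Proof.** Call the $\min\{n,m\}$ objectives with the smallest slacks *tight*. Let $F\subseteq H$ be spanned by $\Pi_Hu^*$ and the vectors $\Pi_H\theta^i$ for tight $i$. Then $f=\dim F\le n+1$. Let $G$ have columns $\zeta_1,\dots,\zeta_p$, where $p=128\iota n$.

*Step 1: matching the tight objectives.* The least singular value of an $f\times p$ standard Gaussian matrix is at least $\sqrt p-\sqrt f-\sqrt{2\iota}$ with probability at least $1-e^{-\iota}$ [Davidson and Szarek, 2001, Theorem II.13]. This quantity exceeds $\sqrt p/2$. The minimum-norm solution $\phi$ of $\Pi_FG\phi=\Pi_Hu^*$ therefore satisfies
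$$\|\phi\|\le4/\sqrt p=(8\iota n)^{-1/2}.$$
If $f=0$, then $\phi=0$. Put
$$e=G\phi-\Pi_Hu^*=(\Pi_H-\Pi_F)G\phi.$$
Then $e\in H$, $u^*+e\in E_n$, and $\langle\theta^i,e\rangle=0$ for every tight $i$.

Given $\Pi_FG$, the vector $e$ is a centered Gaussian with covariance $\|\phi\|^2(\Pi_H-\Pi_F)$. Except with probability $(2m+1)e^{-\iota}$, Gaussian concentration gives
$$\max_i|\langle\theta^i,e\rangle|\le\|\phi\|\sqrt{2\iota}\le\frac1{2\sqrt n},\qquad\|e\|\le\|\phi\|(\sqrt d+\sqrt{2\iota})\le\sqrt{\frac dn}.$$
The total failure probability over $n$ is at most $4mde^{-\iota}\le\delta/2$.

*Step 2: scaling into the arm set.* Let $0\le\lambda\le\lambda_n:=\frac r3\sqrt{n/d}$, and put $u^{(n)}=\lambda(u^*+e)$. Its norm is at most $3\lambda\sqrt{d/n}\le r$. It lies in $K$ because it is the midpoint of $2\lambda u^*\in K$ and $2\lambda e\in\mathcal B$. Moreover,
$$L\beta^i+\langle\theta^i,u^{(n)}\rangle\ge\begin{cases}Ls_1+\lambda\Delta&\text{if }i\text{ is tight},\\ Ls_n+\lambda\Delta-\lambda/(2\sqrt n)&\text{otherwise}.\end{cases}$$

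*Step 3: choosing $\lambda$.* If $n>k$, then either every objective is tight or $1/\sqrt n\le\Delta$. Taking $\lambda=\lambda_n$ gives
$$g_L(u^{(n)})\ge s_1+\frac{r\Delta}6\sqrt{\frac nd}\ge\frac n{6Q}.$$
If $n\le k$, take $\lambda=\min\{\lambda_n,L\sqrt n\,s_n\}$. Then $g_L(u^{(n)})\ge Ls_1/2+\lambda\Delta$. This is at least $n/(3Q)$ if $\lambda=\lambda_n$, and at least $Ln/(2P)$ otherwise. □

We now also assume the event of Lemma 3.

**Lemma 4.** *Let $U=K$, or let $q=0$ and $U=\mathcal B$. Then GROW$(U,L)$ makes $O(\iota^5(q/s_1+M)^2)$ queries, and each of its calls satisfies the hypothesis of Lemma 2. Also,*
$$\frac d{24M}\le\bar\gamma\le s_1+\frac{r\Delta}2.$$

**Proof.** We show by induction that $g_L(a)\ge\gamma_n$ at the start of level $n$. At level 1, we have $g_L(0)=Ls_1\ge s_1$ and $1/(24M)\le L/(24P)\le Ls_1$.

After a level $n\le d$, the new point $a$ lies in $U\cap E_{2n}$ and satisfies
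$$g_L(a)\ge\underline g_L(a)\ge\underline g_L(0)\ge s_1.$$
This suffices unless $\gamma_{2n}=n/(12M)$. In that case $u^{(n)}\in U\cap E_n$ has margin at least $2\gamma_{2n}\ge\gamma_n$. Lemma 2 then gives
$$g_L(a)\ge\underline g_L(u^{(n)})\ge2\gamma_{2n}-\gamma_n/2\ge\gamma_{2n}.$$

At every level, $\dim E_n\le q+128\iota n$, so $\dim E_n/\gamma_n=O(q/s_1+\iota M)$. There are $O(\iota)$ levels, and Lemma 2 gives the count. The bounds on $\bar\gamma$ follow from $d<\bar n\le2d$ and $M\ge Q$. □

**Bounding the Elimination Rounds.**

**Lemma 5.** *If $u^*\in\mathcal S$ initially, lexicographic elimination has regret $O(\iota W^id\sqrt T)$ on objective $i$.*

**Proof.** Write $D_i(u)=\langle\theta^i,u^*-u\rangle$. At the end of phase $j$, all estimates on $\mathcal S$ are accurate to $\varepsilon=2^{-j}$. We show by induction on $i$ that $u^*$ survives filter $i$ and that all survivors have $D_i\le4W^i\varepsilon$.

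Before filter $i$, every remaining point satisfies $-D_i\le4(W^i-1)\varepsilon$. For $i=1$, this is optimality of $u^*$. For $i\ge2$, it follows from Assumption 4, the induction hypothesis and $wW^{i-1}=W^i-1$. Hence no estimate exceeds that of $u^*$ by more than $(4W^i-2)\varepsilon$, and $u^*$ survives. Every survivor has $D_i\le(4W^i-2)\varepsilon+2\varepsilon$, as claimed.

Each round of phase $j$ thus costs at most $8W^i2^{-j}$, which also holds trivially for $j=1$. By (2), the phase lasts at most $33\iota^2d^24^j$ rounds. The phases with $2^j\le\sqrt T/(\iota d)$ contribute a geometric sum of order $\iota W^id\sqrt T$. Every later round costs at most $8W^i\iota d/\sqrt T$. □

**Conclusion.** Apply Lemmas 2 and 4 with $U=K$ and $L=1$. Certification is safe and takes $O(\iota^5N_S)$ rounds. By safety, each of these rounds costs objective $i$ at most $\Delta^i+\beta^i$. Since $g_1(u^*)\ge s_1+\Delta\ge\bar\gamma$, Lemma 2 gives $u^*\in\mathcal S$. All points of $\mathcal S$ are safe by (1), and Lemma 5 bounds the remaining regret. □

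## C Proof of Theorem 2

We work on the event of Lemma 1 and, when $q=0$, on that of Lemma 3.

**The Case $q=0$.** After the baseline rounds, objective $i$ has surplus $L\beta^i$. Each completed mirrored pair adds $2\beta^i$. Each query of GROW has $g_L\ge0$, so the surplus is also nonnegative between the two rounds of a pair.

The point $ru^*/2$ lies in $\mathcal B$ and satisfies
$$g_L(ru^*/2)\ge g_1(ru^*/2)\ge s_1+r\Delta/2\ge\bar\gamma.$$
Lemma 2 gives $\underline g_1(ru^*/2)\ge\bar\gamma/2$, and hence $g_1(a)\ge\bar\gamma/2$. Lemma 2 therefore applies to the last call of EXPAND. That call is stage-wise safe, takes $O(\iota^2M^2)$ rounds, and certifies $u^*$. Since $M^2\le P^{2/3}+Q^2$, certification takes $L+O(\iota^5M^2)=O(\iota^5N_C)$ rounds.

**The Case $q\ge1$.** After step 1, every surplus is at least $2+64q^2\iota^2/\eta$. The mirrored pairs of step 2 do not reduce it, and they end with $\omega\le\eta$ on $\mathcal B$.

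The choice in step 3 is always possible. Take $a=\frac r4\Pi_Hu^*\in\mathcal B$ and $\tilde a=\frac r4u^*-a\in H^\perp$. The latter lies in $K$ because it is the midpoint of $ru^*/2\in K$ and $-2a\in\mathcal B$. This pair meets the requirement by (1).

For any chosen pair, (1) and $2s_1+r\Delta/4\ge8\eta$ give
$$2\beta^i+\langle\theta^i,a+\tilde a\rangle\ge6\eta-2\tilde\omega(\tilde a).\tag{3}$$
Playing a pair thus reduces each surplus by at most $2\tilde\omega(\tilde a)\le2\tilde\omega(\tilde a)^2/\eta$. By (2), these losses total at most $64q^2\iota^2/\eta$. The remaining surplus of 2 covers the first round of any pair in step 2 or 3.

The final pair has $\tilde\omega(\tilde a)\le\eta$, so (3) gives $g_1((a+\tilde a)/2)\ge2\eta$. Also $g_1(u^*)\ge2\eta$. By Lemma 2, step 4 is stage-wise safe and certifies $u^*$. Steps 2–4 take $O(\iota^2Q^2)$ rounds by (2), so certification takes $O(\iota^2N_C)$ rounds in total.

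**Conclusion.** Stage-wise safe rounds never reduce a surplus, so the cumulative constraint holds throughout. It implies that the first $t$ rounds have regret at most $t(\Delta^i+\beta^i)$. We apply this at the end of certification and use Lemma 5 afterwards. □

## D Proof of Theorem 3

**Common Setup.** Each family of instances has a size $n\le d-2$ and a hidden vector $v$, drawn uniformly from $\{\pm n^{-1/2}\}^n$. It uses a known compact convex set $Z\ni0$ of points $z=(z_0,z')$, where $|z_0|\le1$ and $z'=(z_1,\dots,z_n)$ has norm at most 1.

The baseline is $x_b=(0,\dots,0,1/2)$. The arms are $x_b+z/2$, with $z$ in the first $n+1$ coordinates. The rewards are $1/4+f_i(z)$, where each $f_i$ is linear with norm at most $\sqrt5/8$. This ensures Assumption 2. Objectives 1 and 2 have slacks $s_2$ and $s_1$ respectively, and objective $i\ge3$ has slack $s_i$.

In every family, $(1,v)$ is optimal. We write $D_i(z)=f_i(1,v)-f_i(z)$. The mean reward vector depends on $v$ only through $\langle v,z'\rangle$ times a fixed vector, whose norm we call $\kappa$. Probabilities include the draw of $v$, so a lower bound on a probability also holds for some fixed $v$.

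**Bounding the Information.**

**Lemma 6.** *Let $\tau\le T+1$ be a time at which the run is stopped after choosing the arm and before seeing its reward. Let $\mathcal H$ consist of the algorithm's randomness and the rewards before $\tau$. If $\sum_{t<\tau}\|z_t'\|^2\le\mathcal E$ always, then every $\mathcal H$-measurable $\xi$ with $\|\xi\|\le1$ satisfies*
$$\mathbb E\langle v,\xi\rangle\le\kappa\sqrt{\mathcal E}/n.$$

**Proof.** Pinsker's inequality and independence of the coordinates give
$$n\,\mathbb E\big[\mathbb E[v_l\mid\mathcal H]^2\big]\le2I(v_l;\mathcal H)\le2I(v_l;\mathcal H\mid v_{-l}).$$
The last mutual information is at most the mean KL divergence from the law of $\mathcal H$ to its law when $v_l$ is replaced by 0. By the chain rule, that mean divergence is $\frac{\kappa^2}{2n}\mathbb E\sum_{t<\tau}z_{t,l}^2$. Summing over $l$ yields $\mathbb E\|\mathbb E[v\mid\mathcal H]\|^2\le\kappa^2\mathcal E/n^2$. Cauchy–Schwarz completes the proof. □

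Call a family an *$h$-trap* if every stage-wise safe $z\in Z$ has two properties:

- (a) If $\|z'\|>h$, then $\langle v,z'\rangle\ge\|z'\|/8$.
- (b) If $\|z'\|\le h$, then $D_1(z)\ge1/8$.

Fix an integer $1\le T_0\le T$. For $t\le T_0$, put $\bar z_t=z_t$ under the stage-wise constraint and $\bar z_t=T_0^{-1}\sum_{j\le t}z_j$ under the cumulative constraint. On the event $S$ that the algorithm meets its constraint, each $\bar z_t$ is a stage-wise safe point of $Z$.

Call $\mathcal E$ *valid* if, on $S$, we have $\sum_{j\le t}\|z_j'\|^2\le\mathcal E$ whenever $\max_{j\le t}\|\bar z_j'\|\le h$. The value $T_0$ is always valid. In the stage-wise case, $T_0h^2$ is valid. In the cumulative case, $4T_0^3h^2$ is valid, because $z_j=T_0(\bar z_j-\bar z_{j-1})$.

**Lemma 7.** *In an $h$-trap, if a valid $\mathcal E$ satisfies $\kappa\sqrt{\mathcal E}\le n/32$, then $R^1(T)\ge T_0/8$ with probability at least $1/2$.*

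**Proof.** Let $\tau$ be the first $t\le T_0$ at which $\|\bar z_t'\|>h$ or $\sum_{j\le t}\|z_j'\|^2>\mathcal E$. If there is none, let $\tau=T_0+1$. Set $\xi=\bar z_\tau'/\|\bar z_\tau'\|$ if $\tau\le T_0$ and the first condition holds, and $\xi=0$ otherwise.

On $S\cap\{\tau\le T_0\}$, validity forces the first condition. Property (a) and Lemma 6 give
$$\tfrac18\Pr(S,\tau\le T_0)-\delta\le\mathbb E\langle v,\xi\rangle\le\tfrac1{32}.$$
Hence $\Pr(S,\tau>T_0)\ge3/4-9\delta\ge1/2$. On this event, (b) gives $R^1(T_0)\ge T_0/8$. For the cumulative case, this uses $R^1(T_0)=T_0D_1(\bar z_{T_0})$. Finally, $R^1$ is nondecreasing in time. □

We say that a family *forces* $N'$ if Lemma 7 applies to every $T_0\le\min\{T,c'N'\}$, for an absolute constant $c'>0$. Thus an $h$-trap forces $(n/\kappa h)^2$ in the stage-wise case, $(n/\kappa h)^{2/3}$ in the cumulative case, and $(n/\kappa)^2$ in both.

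**The Basic Family.** Let $\epsilon=\Delta+40s_1\le1/8$ and $\rho\in\{0,2r\}$. Take
$$Z=\operatorname{conv}\Big(\{z:\|z\|\le\rho\}\ \cup\ \{1\}\times[-n^{-1/2},n^{-1/2}]^n\Big),$$
$$f_2(z)=\epsilon(2\langle v,z'\rangle-z_0),\qquad f_i(z)=z_0/4\quad(i\ne2).$$
Here $\kappa=2\epsilon$. The first objective selects the face $z_0=1$, and the second selects $(1,v)$ on it. The gaps are $1/4$ and $\epsilon$, so Assumption 3 holds. Assumption 4 follows from $D_1\ge0$ and
$$D_2+4\epsilon D_1=2\epsilon(1-\langle v,z'\rangle)\ge0.\tag{4}$$
The baseline has $(0,r)$-room if $\rho=2r$, and $(n+1,r)$-room if $\rho=0$.

Suppose that, for some $0\le b\le1/20$, every safe point satisfies
$$\|z'\|\le2z_0+b.\tag{5}$$
Put $h=2b+4s_1/\epsilon\le1/5$. Safety of objective 2 means $z_0\le2\langle v,z'\rangle+s_1/\epsilon$. With (5), this gives $\|z'\|\le4\langle v,z'\rangle+h/2$, which proves (a). If $\|z'\|\le h$, it gives $z_0\le9h/4<1/2$, which proves (b). The family is therefore an $h$-trap, with
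$$\kappa h\le16(s_1+\Delta b).\tag{6}$$

**The Cost of the Arm Set.** Inequality (5) holds on all of $Z$ with $b=3\rho$, because it is convex and holds on both generating sets.

Take $n=d-2$ and $\rho=2r$. By (6), this forces $Q^2$ in the stage-wise case. It also forces $d^2/(s_1+\Delta)^2$ in both cases.

For $q\ge2$, take $n=\min\{q-1,d-2\}\ge q/3$ and $\rho=0$. This forces $q^2/s_1^2$ in the stage-wise case. Here $\|z'\|^2\le\|z'\|\le z_0$ on $Z$. In the cumulative case, it follows that $\sum_{j\le t}\|z_j'\|^2\le T_0\bar z_{t,0}$, so $\mathcal E=9T_0h/4$ is valid. Since $\kappa^2\mathcal E=36\epsilon s_1T_0$, the family forces $q^2/(s_1(s_1+\Delta))$.

**The Cost of the Objectives.** Let $n^*$ attain the maximum defining $P$, and put $b=\sqrt{n^*}\,s_{n^*}$. There are three cases.

*Case 1: $b>1/20$.* Then $P\le20d/(s_1+\Delta)$, and the terms already obtained dominate those involving $P$.

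*Case 2: $n^*<64J$.* Then $P/J\le64/s_1$. Take $n=1$, $Z=[-1,1]^2$, $f_1=f_2=vz_1/4$, and $f_i=z_0/4$ for $i\ge3$. The point $(1,v)$ maximizes every objective with gap $1/4$, so the family lies in $\mathcal I$. It is a $4s_1$-trap with $\kappa=\sqrt2/4$. It therefore forces $s_1^{-2}$ in the stage-wise case and $s_1^{-2/3}$ in the cumulative case. This family is available for all parameters, so it also supplies the stage-wise term $q^2/s_1^2$ when $q=1$.

*Case 3: $b\le1/20$ and $n^*\ge64J$.* Use the basic family with $\rho=2r$ and $n=\lfloor n^*/(64J)\rfloor\ge n^*/(128J)$. Note that $2nJ+2\le n^*\le\min\{m,d\}$. Replace objectives $3,\dots,2nJ+2$ by the *guards*
$$\frac18\Big(\frac{2z_0}{\sqrt n}\pm w^{-j}z_l\Big),\qquad l\in[n],\quad j=J-1,\dots,0,$$
where larger $j$ has higher priority. The guards do not depend on $v$, so $\kappa$ is unchanged. Their gaps are at least $1/(8\sqrt n)\ge\Delta$, because $64n\le n^*\le\Delta^{-2}$.

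We next check Assumption 4. Both guards with indices $(j,l)$ have $-D\le w^{-j}|z_l-v_l|/8$, and one of them has $D\ge w^{-j}|z_l-v_l|/8$. Hence each level $j<J-1$ is controlled by level $j+1$.

For level $J-1$, we use
$$|z_l-v_l|\le3\sqrt n\,(1-\langle v,z'\rangle).$$
This convex inequality holds on the ball because $\rho\le1/2$. It holds on the face $z_0=1$ because $\sum_l|z_l-v_l|=\sqrt n(1-\langle v,z'\rangle)$ there. It therefore holds on $Z$. Since $w^{-J}\le\epsilon/\sqrt n$, identity (4) shows that the guards at level $J-1$ satisfy
$$-D\le\tfrac3{16}w(D_2+4\epsilon D_1)\le w\max\{D_1,D_2\}.$$

Finally, safety of the guards with $j=0$ gives $|z_l|\le2z_0/\sqrt n+8s_{n^*}$ for every $l$. Hence
$$\|z'\|\le2z_0+8\sqrt n\,s_{n^*}\le2z_0+b,$$
which is (5). By (6), $n/(\kappa h)\ge P/(2048J)$. The family forces $(P/J)^2$ in the stage-wise case and $(P/J)^{2/3}$ in the cumulative case.

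**The Term $d\sqrt T$.** Take $n=d-2$, $Z=[-1,1]\times\{z':\|z'\|\le1\}$, and $\kappa=\frac18\min\{1,n/\sqrt T\}$. Let $f_1=z_0/4+\kappa\langle v,z'\rangle$, and let $f_i=z_0/4$ for $i\ge2$. Again $(1,v)$ maximizes every objective, and the family lies in $\mathcal I$.

Apply Lemma 6 with $\tau=T+1$ and $\xi=T^{-1}\sum_tz_t'$. It gives $\mathbb E\langle v,\xi\rangle\le1/8$. By Markov's inequality for $1+\langle v,\xi\rangle$, we have $\langle v,\xi\rangle<1/2$ with probability at least $1/4$. On that event,
$$R^1(T)\ge\kappa T/2\ge\tfrac1{48}\min\{T,d\sqrt T\}.$$

**Conclusion.** Up to absolute constants, $N$ is a sum of at most three terms, and each is forced by one of the families above. A family that forces $N'$ has regret at least $\frac18\min\{T,\lfloor c'N'\rfloor\}$ with probability at least $1/2$. If the floor is zero, the $d\sqrt T$ bound absorbs that term. Choosing the family with the largest term proves the theorem. □
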